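\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\opt}{{\rm opt}}
\newcommand{\nei}{{\mathcal{N}_i}}
\newcommand{\mc}{{\rm MC}}
\newcommand{\poa}{{\rm PoA}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Fs}{\mathcal{F}_{\rm sub}}
\newcommand{\Fc}{\mathcal{F}_{\rm cov}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{The Price of Guaranteeing Pure Equilibria\\ under Information Sharing Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Efficiency guarantees for games with information sharing constraints are usually stated for pure Nash equilibria, which need not exist once the information graph has cycles. We ask what it costs to guarantee that they exist. For set covering games, the standard separable utility rules can pay a polynomial price. On some $n$-agent graphs every equilibrium of the marginal contribution utility attains $1/2$ of the optimum, while any separable rule that always has a pure equilibrium guarantees only $O(n^{-1/4})$. We then give a local, non-separable rule, in which an agent's utility also depends on its own action set. For nondecreasing submodular welfare it has a pure equilibrium on every directed graph, and its guarantee is within a factor $O(\log^2 n)$ of that of marginal contribution. For set covering games the factor can be reduced to $O(\log n)$, and on some graphs no local rule that always has a pure equilibrium can improve on this order.
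\end{abstract}

\section{Introduction}

One way to control a multiagent system is to give each agent a utility function and let the agents settle at a Nash equilibrium. For this to work, equilibria must exist and they must be good. When the welfare function is submodular and every agent sees every other, the marginal contribution utility provides both. It makes the welfare a potential function, so a pure equilibrium exists, and it defines a valid utility game, so each equilibrium attains half of the optimal welfare \cite{Vetta}.

Grimsman, Brown and Marden \cite{GBM} studied what happens to the factor $1/2$ when each agent sees only its incoming neighbors in a directed graph $G$. They bounded it using the number of information groups of $G$ and, for consistent utilities, a fractional independence number. Singh, Wesley and Brown \cite{SWB} and Singh and Brown \cite{SB} then optimized over separable utilities by linear programming. In particular, \cite[Thm.~4]{SB} shows that in set covering games marginal contribution keeps the factor $1/2$ as long as, in every pair of agents, at least one observes the other.

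These bounds apply only to games that happen to have a pure equilibrium, a restriction that all three papers state. It is a real restriction. Place three agents on a directed cycle and let each choose one of two equally valuable targets. Under marginal contribution each agent wants to avoid the agent it observes, so in every profile some agent earns nothing and can profitably deviate. Graphical congestion games fail on directed graphs in a similar way \cite{Bilo}. The usual remedy is to order the agents and have each ignore its successors, which gives the distributed greedy algorithm of \cite{GS,GAHM} but discards information. This leads to two questions:
\begin{enumerate}
\item How much efficiency do the standard utility rules lose if they must always have a pure equilibrium?
\item How much of this loss can be avoided by other rules?
\end{enumerate}

Theorem~\ref{thm:sep} answers the first question for set covering games. A separable rule that always has a pure equilibrium is essentially no better than the greedy algorithm in its best order, and this can cost a factor polynomial in the number of agents $n$. The proof rests on a theorem of Gopalakrishnan, Marden and Wierman \cite{GMW}, according to which such rules must induce potential games.

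Theorem~\ref{thm:cap}, our main result, answers the second question by leaving potential games behind. It gives a local rule that has a pure equilibrium on every graph and for every nondecreasing submodular welfare function. The rule loses a factor $O(\log^2 n)$ against marginal contribution, and with a different parameter it loses $O(\log n)$ in set covering games. Neither bound depends on the number of actions. Theorem~\ref{thm:all} shows that in set covering games a logarithmic loss is unavoidable for every local rule that always has a pure equilibrium. Table~\ref{tab} collects these results for tournaments, the graphs with exactly one edge between each pair of agents.

\begin{table}[t]
\centering
\caption{Set covering games on $n$-agent tournaments.}
\label{tab}
\begin{tabular}{lcc}
\hline
Rule & Pure equilibrium & Worst-case PoA \\
\hline
marginal contribution & may not exist & $1/2$ \cite{SB} \\
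best separable rule & required & $\Omega(n^{-1/2})$, $O(n^{-1/4})$ \\
best local rule & required & $\Theta(1/\log n)$ \\
\hline
\end{tabular}
\end{table}

\section{Model}

Let $N=\{1,\dots,n\}$, $n\ge 2$, be the agents and let $S$ be a finite set of base elements. An \emph{instance} consists of a nonempty family $X_i$ of subsets of $S$ for each agent, called its actions, and a welfare function $f:2^S\to\mathbb{R}$. For a profile $x=(x_1,\dots,x_n)$ and $A\subseteq N$ we write $x_A=\bigcup_{j\in A}x_j$ and $f(x)=f(x_N)$. An optimal profile is denoted $x^\opt$.

We consider two classes of welfare functions. The class $\Fs$ contains all normalized, nondecreasing, submodular $f$. The subclass $\Fc$ contains the \emph{covering} functions: there are finitely many targets $r$ with values $v_r\ge0$, each base element covers some of them, and $f(A)$ is the total value covered by $A$. Put
\[
\Delta(A|B)=f(A\cup B)-f(B).
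\]
For $f\in\Fs$ this is nonincreasing in $B$, and nondecreasing and subadditive in $A$.

\subsection{Graph Constraints}

Agent $i$ observes the agents in $\nei\subseteq N\setminus\{i\}$, and $G$ is the directed graph with an edge $(j,i)$ for each $j\in\nei$. A set of agents is \emph{independent} if no member observes another, and $\alpha(G)$ is the largest size of such a set. As in \cite{GBM}, an \emph{information group} is a set of agents that all have the same set $\nei\cup\{i\}$.

A \emph{utility rule} $U$ for $G$ assigns utility functions $U_i(x_i,x_\nei)$ to each instance, where the second argument stands for the list of observed actions. An \emph{equilibrium} is a pure profile in which each $x_i$ maximizes $U_i(\cdot,x_\nei)$ over $X_i$. The price of anarchy $\poa(U,\cF,G)$ is the infimum of $f(x)/f(x^\opt)$ over all instances with $f\in\cF$ and $f(x^\opt)>0$, and over all their equilibria $x$. An instance with no equilibrium does not affect this number.

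\begin{definition}
A utility rule is
\begin{enumerate}
\item \emph{local} if $U_i(\cdot,x_\nei)$ is determined by $G$, $i$, $X_i$, the observed actions, and the values of $f$ on subsets of $x_\nei\cup\bigcup_{y\in X_i}y$;
\item \emph{stable} on $\cF$ if every instance with $f\in\cF$ has an equilibrium.
\end{enumerate}
\end{definition}

The marginal contribution rule $\mc_i=\Delta(x_i|x_\nei)$ is local. We write
\[
\mu_i(x)=\max_{y\in X_i}\Delta(y|x_\nei)
\]
for the best marginal contribution open to agent $i$. Every profile $x$ satisfies
\begin{equation}\label{eq:basic}
f(x^\opt)\le f(x)+\sum_i\Delta(x_i^\opt|x_N)\le f(x)+\sum_i\mu_i(x).
\end{equation}

\subsection{The Benchmark}

We measure stable rules against marginal contribution. Define
\begin{equation}\label{eq:lambda}
\lambda(\cF,G)=\sup\frac{\sum_i\Delta(x_i|x_\nei)}{f(x)}\in[1,n],
\end{equation}
where the supremum is over $f\in\cF$ and arbitrary sets $x_1,\dots,x_n$ of base elements with $f(x)>0$. The following lemma restates standard arguments from \cite{Vetta,GAHM,SB} in the form we need.

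\begin{lemma}\label{lem:mc}
For $\cF\in\{\Fs,\Fc\}$ and any $G$,
\[
\frac1{1+\lambda(\cF,G)}\le\poa(\mc,\cF,G)\le\frac1{\lambda(\cF,G)}.
\]
Moreover, $\lambda(\Fc,G)=\alpha(G)$.
\end{lemma}

\begin{proof}
At an equilibrium $\mu_i(x)=\Delta(x_i|x_\nei)$, so \eqref{eq:basic} gives the lower bound. For the upper bound, take any $f$ and $x$ in \eqref{eq:lambda}. Add new elements $b_i$ whose values $\Delta(x_i|x_\nei)$ enter $f$ additively, and let $X_i=\{x_i,\{b_i\}\}$. Then $x$ is an equilibrium, and the optimum is at least $\sum_i\Delta(x_i|x_\nei)$.

For covering $f$, a target counts toward $\Delta(x_i|x_\nei)$ exactly when $i$ covers it and observes no other agent that does. Such agents form an independent set, so $\lambda(\Fc,G)\le\alpha(G)$. Equality holds when a maximum independent set covers one target and all other agents cover nothing.
\end{proof}

\section{The Price of Anarchy for Stable Separable Rules}

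In a covering game, let $C_r$ be the set of agents that cover target $r$. A rule is \emph{separable} if
\begin{equation}\label{eq:sep}
U_i(x_i,x_\nei)=\sum_{r:\,i\in C_r}v_r\,\phi_i(C_r\cap\nei)
\end{equation}
for some real functions $\phi_i$, which may depend on $G$. Separable rules are local, by inclusion--exclusion. They include marginal contribution, equal sharing, and all the covering game utilities optimized in \cite{SWB,SB}.

For an order $\pi$ of the agents, let $G_\pi$ keep only the edges $(j,i)$ of $G$ in which $j$ precedes $i$, and define
\[
\beta(G)=\min_\pi\alpha(G_\pi).
\]

\begin{theorem}\label{thm:sep}
\begin{enumerate}
\item For any $G$, every separable rule $U$ that is stable on $\Fc$ has $\poa(U,\Fc,G)\le1/\beta(G)$, and one such rule has $\poa(U,\Fc,G)\ge1/(1+\beta(G))$.
\item For any $G$, $\beta(G)\le e\sqrt{n\,\alpha(G)}$. If $n$ is a perfect square, some tournament has $\beta(G)\ge(n/4)^{1/4}$.
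\end{enumerate}
\end{theorem}

A tournament has $\alpha(G)=1$, so marginal contribution guarantees $1/2$ on it whenever an equilibrium exists. Theorem~\ref{thm:sep} shows that stable separable rules can fall short of this by a factor of order $n^{1/4}$.

On tournaments, $\beta$ is the clique number studied in \cite{AACL}. It is known that this parameter can grow polynomially; see \cite[Sec.~6]{ACD}, which builds on a construction from \cite{NY}. We include a short proof for completeness and make no claim to the best exponent.

We use the following consequence of \cite[Thm.~1 and Table~2]{GMW}. Let real shares $\psi(i,C)$ be given for $i\in C\subseteq N$. Suppose that a pure equilibrium exists in every game in which the agents choose sets of resources, from arbitrary action sets, and agent $i$ receives $\sum_{r\in x_i}\psi(i,C_r)$. Then there are an ordered partition $(\Sigma_1,\Sigma_2,\dots)$ of $N$, weights $w_i>0$ and real numbers $q_T$ such that
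\begin{equation}\label{eq:gmw}
\psi(i,C)=\sum_{T\subseteq C:\ i\in\overline T}q_T\frac{w_i}{\sum_{j\in\overline T}w_j}.
\end{equation}
Here $\overline T$ is the intersection of $T$ with the first part that $T$ meets.

\begin{proof}
1) Apply \eqref{eq:gmw} to $\psi(i,C)=\phi_i(C\cap\nei)$, using targets of value $1$. The indicators $\mathbf 1[T\subseteq C]$ with $i\in T$ form a basis for the functions of $C\ni i$, and $\psi(i,C)$ does not depend on unobserved agents. Hence
\begin{equation}\label{eq:support}
q_T\ne0\text{ and }i\in\overline T\ \Longrightarrow\ T\subseteq\nei\cup\{i\}.
\end{equation}
Let $\pi$ list the parts in reverse, with $\Sigma_1$ last. The last member of any nonempty $T$ then lies in $\overline T$. Let $J$ be a maximum independent set of $G_\pi$. If $T\subseteq J$ and $|T|\ge2$, the last member of $T$ observes no other member, so $q_T=0$ by \eqref{eq:support}. Thus $\psi(i,J)=\psi(i,\{i\})$ for all $i\in J$.

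Let each agent in $J$ choose between a common target and a private one, all of value $1$, and give the other agents only the empty action. The profile in which all of $J$ takes the common target is an equilibrium of value $1$, and the optimum is $|J|\ge\beta(G)$.

Conversely, marginal contribution computed in $G_\pi$ is a separable rule for $G$. It is stable because the agents can best respond one at a time in the order $\pi$. For the best $\pi$, Lemma~\ref{lem:mc} gives the stated guarantee.

2) Write $\alpha=\alpha(G)$ and choose $\pi$ uniformly at random. If a set $J$ of size $k$ is independent in $G_\pi$, its first member is observed by no other member. The members with this property are independent in $G$, so there are at most $\alpha$ of them. Repeating the argument, at most $\alpha^k$ of the $k!$ orders of $J$ make it independent. For $k=\lceil e\sqrt{n\alpha}\rceil$, the expected number of independent $k$-sets is therefore at most $(n\alpha)^k/(k!)^2<1$. This proves the upper bound.

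For the lower bound, arrange $n=m^2$ agents in an $m\times m$ grid. Within a row, each agent observes those in smaller columns. Across different rows, each agent observes those in larger columns. Pairs in the same column are oriented arbitrarily. Fix $\pi$ and let $q=\alpha(G_\pi)$. Write $u\prec u'$ if $u$ precedes $u'$ and has a smaller column. Two kinds of sets are independent in $G_\pi$, and so have size at most $q$:
\begin{itemize}
\item \emph{rainbow chains}, meaning $\prec$-chains whose members lie in distinct rows;
\item subsets of one row that contain no $\prec$-comparable pair.
\end{itemize}
Let $h(u)\in\{1,\dots,q\}$ be the largest size of a rainbow chain ending at $u$. Call $u$ \emph{repeated} if its row contains some $u'\succ u$ with $h(u')=h(u)$. In one row, the non-repeated agents with a given value of $h$ form a set of the second kind. So each row has at most $q^2$ non-repeated agents.

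Now consider the repeated agents of one column with $h=t$. Let $u$ be the earliest, and let $Q$ be a rainbow chain of size $t$ ending at $u$. Each of these agents has, in its row, some $u'\succ u$ with $h(u')=t$. That row must meet $Q$, since otherwise $u'$ would extend $Q$. Hence there are at most $t\le q$ such agents, and each column has at most $q^2$ repeated agents. Altogether $m^2\le2mq^2$, so $q\ge(n/4)^{1/4}$.
\end{proof}

The same representation shows how rarely marginal contribution itself is stable.

\begin{prop}\label{prop:mc}
For $\cF\in\{\Fs,\Fc\}$, the rule $\mc$ is stable on $\cF$ if and only if every strongly connected component of $G$ is an information group.
\end{prop}

\begin{proof}
Suppose that the components are information groups, and process them in topological order. Let each component $K$ maximize $f(x_K\cup x_O)$, where $O$ is the set of outside agents that its members observe. The result is an equilibrium.

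Conversely, suppose that $\mc$ is stable on $\Fc$. Its shares are $\psi(i,C)=\prod_{j\in\nei}(1-\mathbf 1[j\in C])$. Expanding and comparing with \eqref{eq:gmw}, we get $i\in\overline T$ and $q_T\ne0$ whenever $i\in T\subseteq\nei\cup\{i\}$. Taking $T=\{i,j\}$ with $j\in\nei$ shows that the part of $i$ comes no later than that of $j$. So each component lies within one part. If $j\in\nei$ is in the component of $i$, then $j\in\overline T$ for $T=\nei\cup\{i\}$, and \eqref{eq:support} gives $\nei\cup\{i\}\subseteq\mathcal N_j\cup\{j\}$. By strong connectivity, these sets are all equal within the component.
\end{proof}

\section{Capped Utility Rules}

To avoid the polynomial loss we must give up separability. Inequality \eqref{eq:basic} suggests how. It does not need the agents to maximize their marginal contributions. It only needs each $\mu_i(x)$ to be bounded by a locally computable quantity, with the sum of these quantities not much larger than $f(x)$.

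Set $L=\lceil8\ln(2n)\rceil$, and let $R$ be a random set that contains each agent independently with probability $1/L$. Define
\[
V_i(y,x_\nei)=\E_R\,\Delta(y|x_{R\cap\nei}),
\]
the marginal contribution of $y$ to a sparse sample of the observed actions. This is a partial derivative of a multilinear extension \cite{Owen}. For $\kappa\ge1$, the \emph{capped rule} $U^\kappa$ is
\begin{equation}\label{eq:cap}
U^\kappa_i(x_i,x_\nei)=\min\Big\{\mu_i(x),\ \kappa V_i(x_i,x_\nei)+\frac{f(x_\nei)}n\Big\}.
\end{equation}
The rule is local, and an agent needs to know nothing about $G$ beyond $n$ and its own neighbors. The cap $\mu_i(x)$ depends on $X_i$ but not on $x_i$.

\begin{theorem}\label{thm:cap}
For any graph $G$, the following hold.
\begin{enumerate}
\item With $\kappa=4(L+1)$, the rule $U^\kappa$ is stable on $\Fs$, and
\[
\poa(U^\kappa,\Fs,G)\ge\frac1{2+4L(L+1)\,\lambda(\Fs,G)}.
\]
\item With $\kappa=16$, the rule $U^\kappa$ is stable on $\Fc$, and
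\[
\poa(U^\kappa,\Fc,G)\ge\frac1{2+16L\,\alpha(G)}.
\]
\end{enumerate}
\end{theorem}

By Lemma~\ref{lem:mc}, these bounds are within factors $O(\log^2n)$ and $O(\log n)$, respectively, of the price of anarchy of marginal contribution on the same graph and class. On the tournaments of Theorem~\ref{thm:sep}, the second bound is $\Omega(1/\log n)$, while every stable separable rule gives $O(n^{-1/4})$.

The proof is in the Appendix, and we outline it here. A profile is an equilibrium of $U^\kappa$ exactly when every agent reaches its cap. The efficiency bounds then follow from \eqref{eq:basic} and \eqref{eq:lambda}.

For existence, we first find a mixed profile in which each agent maximizes the \emph{median} of its marginal contribution to a sparse sample. We then draw one pure profile from it. An entropy argument shows that, with high probability, $V_i$ is at least a constant fraction of this median. The main step is to show that $\mu_i$ is not much larger than the median. A union bound over $X_i$ does not work, because $X_i$ may contain a deviation tailored to every realized profile. Instead, we show that if such deviations were common, then many of them could be combined along a binary tree of resampled profiles. Their union would be worth more than submodularity allows.

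Several ingredients have precedents. Replacing optimization by a threshold is the idea behind satisfaction equilibria \cite{Perlaza}. Utilities that use side information about action sets appear in \cite{RPM}. Sampling a pure profile from a mixed equilibrium is used for Lipschitz games in \cite{AS}, with bounds that depend on the number of actions. Our comparison with independent copies is in the spirit of the symmetrization argument of \cite{VC}.

The rule has limitations. It satisfies $U_i^\kappa\ge\mc_i$, but the utilities may sum to more than the welfare, so it need not define a valid utility game. It relies on ties among all actions that reach the cap. Theorem~\ref{thm:cap} also makes no claim about the convergence of best response dynamics or the complexity of finding an equilibrium.

\section{A Bound on All Stable Rules}

We now allow arbitrary local rules, which may be discontinuous and tailored to $G$. Proposition~1 of \cite{GBM} bounds the price of anarchy of any utility design by $1/\alpha(G)$, and for covering games marginal contribution nearly attains this bound. Requiring stability can lower it by a logarithmic factor.

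\begin{theorem}\label{thm:all}
For all $a\ge1$ and all sufficiently large $k$, there is a graph $G$ with $n=ak$ agents and $\alpha(G)=a$ on which every local rule $U$ that is stable on $\Fc$ satisfies
\[
\poa(U,\Fc,G)\le\frac{1+o(1)}{a\log_2k}.
\]
Here $o(1)\to0$ as $k\to\infty$, uniformly in $a$ and $U$. For $a=1$, the graph is a tournament.
\end{theorem}

Theorem~\ref{thm:cap} is therefore optimal for covering games, up to a constant factor, on these graphs whenever $a$ is at most polynomial in $k$. The proof adapts Erd\H{o}s's argument that random tournaments have no small dominating sets \cite{Erdos}.

\begin{proof}
Let $d=\lfloor\log_2k-5\log_2\log_2k\rfloor$ and $m=\lceil k/d\rceil$. Given a map $c$ from the agents to $\{1,\dots,m\}$, call agent $i$ \emph{exposed} if some $r_i\ne c(i)$ is assigned to no agent in $\nei$. We first find a tournament on $k$ agents in which every map leaves at least $k-2k/d$ agents exposed.

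Fix $c$ and take a uniformly random tournament. At most $k/(d+1)$ of the $m$ classes of $c$ have more than $d$ members. We can therefore fix $s=\lceil k/(d(d+1))\rceil$ classes, possibly empty, of size at most $d$. For large $k$ their union has at most $k/d$ members. An agent outside this union is exposed unless it observes a member of each of the $s$ classes, which has probability at most $\exp(-s2^{-d})$. These events are independent for different agents, since they involve disjoint sets of pairs. The probability that at least $k/d$ of them occur is at most
\[
2^k\exp\big(-s2^{-d}k/d\big)\le2^k\exp\big(-k(\log_2k)^2\big).
\]
A union bound over the at most $k^k$ maps gives the required tournament. Let $G$ consist of $a$ disjoint copies of it.

Take $S=N\times\{1,\dots,m\}$ and $m$ targets of value $1$, shared by all the copies. Element $(i,r)$ covers target $r$, and agent $i$ chooses one element $(i,r)$. Since $U$ is stable, this instance has an equilibrium $x$, say $x_i=\{(i,c(i))\}$. Define $f'$ from $f$ as follows: for each exposed agent $i$, let $(i,r_i)$ cover a new private target of value $1$ instead of $r_i$.

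No chosen element has changed. Among the elements that agent $i$ owns or observes, only $(i,r_i)$ can have changed, and none of the others covers $r_i$. So $f$ and $f'$ agree on all subsets of these elements. By locality, $x$ is also an equilibrium for $f'$. Its value is at most $m$, while the optimum for $f'$ is at least $a(k-2k/d)$. The ratio is $(1+o(1))/(a\log_2k)$.
\end{proof}

\section{Conclusion}

We have studied the cost of guaranteeing pure equilibria under information sharing constraints. In set covering games, the worst-case loss against marginal contribution is polynomial in $n$ for separable rules and $\Theta(\log n)$ for general local rules. For all nondecreasing submodular welfare functions, the capped rule limits the loss to $O(\log^2n)$.

Three questions remain open. Our lower bound compares with marginal contribution on covering games, and we do not know whether an unbounded loss is necessary against the weaker benchmark $\poa(\mc,\Fs,G)$. We also do not know whether a polylogarithmic loss can be achieved by a stable rule that defines a valid utility game, or by one whose equilibria can be reached quickly by distributed dynamics.

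\appendix

\subsection{Proof for Theorem~\ref{thm:cap}: Efficiency}

Since $V_i(y,x_\nei)\ge\Delta(y|x_\nei)$ and $\kappa\ge1$, any action that attains $\mu_i(x)$ has utility exactly $\mu_i(x)$. No action has more. So $x$ is an equilibrium if and only if
\begin{equation}\label{eq:accept}
\mu_i(x)\le\kappa V_i(x_i,x_\nei)+f(x_\nei)/n\quad\text{for all }i.
\end{equation}
Let $f\in\cF$ and $\lambda=\lambda(\cF,G)$. The event $i\in R$ is independent of $R\cap\nei$, so
\begin{align*}
\sum_iV_i(x_i,x_\nei)&=L\,\E_R\sum_{i\in R}\Delta(x_i|x_{R\cap\nei})\\
&\le L\lambda\,\E_Rf(x_R)\le L\lambda f(x).
\end{align*}
The first inequality applies \eqref{eq:lambda} with $x_j$ replaced by $\emptyset$ for $j\notin R$. Combining this with \eqref{eq:basic} and \eqref{eq:accept} gives $f(x^\opt)\le(2+\kappa L\lambda)f(x)$ at every equilibrium. With Lemma~\ref{lem:mc}, this proves both efficiency bounds.

\subsection{Proof for Theorem~\ref{thm:cap}: Existence}

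Fix an instance. A mixed profile $\sigma=(\sigma_1,\dots,\sigma_n)$ draws the actions $x_j\sim\sigma_j$ independently of each other and of $R$. Let $W_i=x_{R\cap\nei}$.

\begin{lemma}\label{lem:fix}
There are a mixed profile $\sigma$ and numbers $\eps_i\ge0$ such that, for every $i$,
\begin{align}
\Pr[\Delta(y|W_i)\le\eps_i]&\ge\tfrac12\quad\text{for all }y\in X_i,\label{eq:A}\\
\Pr[\Delta(y|W_i)\ge\eps_i]&\ge\tfrac12\quad\text{for all }y\in{\rm supp}\,\sigma_i.\label{eq:B}
\end{align}
\end{lemma}

\begin{proof}
Let $D$ be the finite set of values taken by $\Delta$. Call $y\in X_i$ \emph{admissible} at $\sigma$ if, for some $\eps\in D$, condition \eqref{eq:A} holds with $\eps$ in place of $\eps_i$ and $\Pr[\Delta(y|W_i)\ge\eps]\ge1/2$. These probabilities are continuous in $\sigma$, so each $y$ is admissible on a closed set of mixed profiles.

Let $\eps_i(\sigma)$ be the least element of $D$ for which \eqref{eq:A} holds. If it equals $\min D$, every action is admissible. Otherwise some action violates \eqref{eq:A} at the preceding element of $D$, and this action is admissible.

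Map $\sigma$ to the set of mixed profiles supported on admissible actions. This correspondence has nonempty convex values and a closed graph, so it has a fixed point $\sigma$ by Kakutani's theorem. Put $\eps_i=\eps_i(\sigma)$. Each $y\in{\rm supp}\,\sigma_i$ is admissible with some $\eps\ge\eps_i$, which gives \eqref{eq:B}.
\end{proof}

From now on, fix this $\sigma$ and an agent $i$. Write $M=\nei$, $\eps=\eps_i$ and $W=W_i$. In Lemmas~\ref{lem:ent}--\ref{lem:cov}, $x$ denotes the random list $(x_j)_{j\in M}$. The first of these lemmas is a standard use of Shearer's inequality for relative entropy, as in \cite{GLSS}.

\begin{lemma}\label{lem:ent}
Let $\cB$ be an event of positive probability determined by $x$. Let $\cE$ be an event determined by $Z=(R,(x_j)_{j\in R\cap M})$. If $\Pr[\cE|\cB]\le\Pr[\cE]-\eta$ with $\eta>0$, then $\Pr[\cB]\le e^{-2\eta^2L}$.
\end{lemma}

\begin{proof}
Condition on $\cB$. Let $d_j$ be the expected relative entropy, with respect to $\sigma_j$, of the law of $x_j$ given $(x_k)_{k\in M,\,k<j}$. By the chain rule, $\sum_{j\in M}d_j=\ln(1/\Pr[\cB])$.

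For a fixed $R$, the chain rule and convexity show that the law of $(x_j)_{j\in R\cap M}$ has relative entropy at most $\sum_{j\in R\cap M}d_j$ with respect to its unconditional law. Since $R$ is independent of $\cB$, the law of $Z$ given $\cB$ has relative entropy at most $L^{-1}\ln(1/\Pr[\cB])$ with respect to the law of $Z$. By Pinsker's inequality, it is at least $2\eta^2$.
\end{proof}

We record two consequences:
\begin{align}
\Pr[V_i(y,x_M)<\eps/4]&\le e^{-L/8}&&(y\in{\rm supp}\,\sigma_i),\label{eq:low}\\
\Pr[\Delta(y|x_M)>\eps]&\le e^{-L/2}&&(y\in X_i).\label{eq:one}
\end{align}
For \eqref{eq:low}, any $x$ in the event has $\Pr_R[\Delta(y|W)\ge\eps]<1/4$ by Markov's inequality. So \eqref{eq:B} lets us take $\eta=1/4$. For \eqref{eq:one}, the event excludes $\Delta(y|W)\le\eps$. So \eqref{eq:A} lets us take $\eta=1/2$.

Inequality \eqref{eq:one} concerns a single action. The next lemma controls all actions at once.

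\begin{lemma}\label{lem:tree}
For $f\in\Fs$,
\[
\Pr\big[\mu_i(x)>(L+1)\eps+f(x_M)/n\big]\le4n\,2^{-L/2}.
\]
\end{lemma}

\begin{proof}
Call this event $\cB$ and let $\delta=\Pr[\cB]$. We may assume that $\delta\ge4e^{-L/2}$, since otherwise we are done. Let $\theta$ be a median of $f(x_M)$ given $\cB$. The events
\[
\cB^+=\cB\cap\{f(x_M)\ge\theta\},\quad\cB^-=\cB\cap\{f(x_M)\le\theta\}
\]
each have probability at least $\delta/2$. For each $x\in\cB^+$, fix an action $y(x)\in X_i$ with
\begin{equation}\label{eq:witness}
\Delta(y(x)|x_M)>(L+1)\eps+\theta/n.
\end{equation}

\emph{The tree.} View the binary strings of length at most $L$ as the nodes of a tree, rooted at the empty string. Draw the following independently:
\begin{itemize}
\item a partition $(M_1,\dots,M_L)$ of $M$, placing each agent in an independent, uniformly random part;
\item a copy $x^u$ of $x$ for each node $u$ other than the root;
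\item a copy $z$ of $x$ conditioned on $\cB^-$.
\end{itemize}
For a node $u$ of length $t\ge1$, let $B_u=x^u_{M_t}$. For any node $u$, let $A_u$ be the union of $B_w$ over the nonempty prefixes $w$ of $u$, including $u$ itself.

A leaf $s=s_1\cdots s_L$ defines a list of actions $\xi^s$ by $\xi^s_j=x_j^{s_1\cdots s_t}$ for $j\in M_t$. The union of these actions is $A_s$. Given the partition, $z$, and all copies off the path to $s$, the list $\xi^s$ has the law of $x$. It is therefore independent of all of these.

Let $s^{(t)}$ be the string $s_1\cdots s_t$ with its last digit flipped. Call the leaf $s$ \emph{good} if $\xi^s\in\cB^+$ and the action $y_s=y(\xi^s)$ satisfies
\begin{align}
\Delta(y_s|z_M)&\le\eps,\label{eq:g1}\\
\Delta(y_s|B_{s^{(t)}})&\le\eps\quad\text{for every $t$ with }s_t=0.\label{eq:g2}
\end{align}
Let $g$ be the number of good leaves.

\emph{There are always fewer than $n$ good leaves.} Let $\mathcal G_u$ be the set of good leaves with prefix $u$, and let $Y_u=\bigcup_{s\in\mathcal G_u}y_s$. We claim that
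\begin{equation}\label{eq:ind}
\Delta(Y_u|A_u)\ge\sum_{s\in\mathcal G_u}\big(\Delta(y_s|A_s)-(L-|u|)\eps\big).
\end{equation}
At a leaf this is an equality. At an internal node, $A_u$ is contained in both $A_{u0}$ and $A_{u1}$, so
\begin{align*}
\Delta(Y_u|A_u)&=\Delta(Y_{u0}|A_u)+\Delta(Y_{u1}|A_u\cup Y_{u0})\\
&\ge\Delta(Y_{u0}|A_{u0})+\Delta(Y_{u1}|A_{u1}\cup Y_{u0})\\
&\ge\Delta(Y_{u0}|A_{u0})+\Delta(Y_{u1}|A_{u1})-\Delta(Y_{u0}|A_{u1}).
\end{align*}
The last step uses
\[
\Delta(Y_{u1}|A_{u1}\cup Y_{u0})=\Delta(Y_u|A_{u1})-\Delta(Y_{u0}|A_{u1})
\]
and $Y_u\supseteq Y_{u1}$. By subadditivity and \eqref{eq:g2},
\[
\Delta(Y_{u0}|A_{u1})\le\sum_{s\in\mathcal G_{u0}}\Delta(y_s|B_{u1})\le|\mathcal G_u|\,\eps.
\]
This proves \eqref{eq:ind} by induction.

Suppose that $g\ge1$, and let $Y$ be the set $Y_u$ at the root. By \eqref{eq:ind} and \eqref{eq:witness}, $f(Y)>g(\eps+\theta/n)$. By \eqref{eq:g1} and $z\in\cB^-$,
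\[
f(Y)\le f(z_M)+g\eps\le\theta+g\eps.
\]
Hence $g\theta/n<\theta$. Since $\theta\ge0$, this forces $g<n$.

\emph{The expected number of good leaves is large.} Fix a leaf $s$, condition on a value $\xi^s=\xi\in\cB^+$, and put $y=y(\xi)$. By \eqref{eq:one}, condition \eqref{eq:g1} fails with probability at most $e^{-L/2}/(\delta/2)\le1/2$. Independently of this, \eqref{eq:g2} holds exactly when $\{t:s_t=0\}$ is contained in the random set
\[
I=\{t\in\{1,\dots,L\}:\Delta(y|B_{s^{(t)}})\le\eps\}.
\]
By the independence noted above, the conditional law of $I$ depends on $\xi$ but not on $s$. Each $B_{s^{(t)}}$ has the law of $W$, so $\E|I|\ge L/2$ by \eqref{eq:A}. Summing over the leaves with $\xi$ fixed, and using Jensen's inequality,
\[
\sum_s\Pr\big[\{t:s_t=0\}\subseteq I\big]=\E\,2^{|I|}\ge2^{L/2}.
\]
Summing over $\xi\in\cB^+$, weighted by its probability, gives
\[
n>\E g\ge\frac\delta2\cdot\frac12\cdot2^{L/2},
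\]
which proves the lemma.
\end{proof}

For covering functions, the factor $L+1$ can be replaced by a constant.

\begin{lemma}\label{lem:cov}
For $f\in\Fc$,
\[
\Pr\big[\mu_i(x)>4\eps+f(x_M)/n\big]\le(n+1)e^{-L/4}.
\]
\end{lemma}

\begin{proof}
Call a target \emph{heavy} if $W$ covers it with probability at least $1/4$, and \emph{light} otherwise. Let $y\in X_i$ cover light targets of total value $\ell>0$. By Markov's inequality, $W$ covers at least $3\ell/4$ of this value with probability at most $1/3$. Together with \eqref{eq:A}, this gives an outcome with $\ell/4<\Delta(y|W)\le\eps$. So every action covers light targets of total value at most $4\eps$.

For a heavy target $r$, we have $\sum_{j\in M}\Pr[x_j\text{ covers }r]\ge L/4$, so $x_M$ misses $r$ with probability at most $e^{-L/4}$. Let $H$ be the total value of the heavy targets and let $H'$ be the value of those that $x_M$ misses. By Markov's inequality, $H'\le H/(n+1)$ except with probability at most $(n+1)e^{-L/4}$. In that case $nH'\le H-H'\le f(x_M)$, and every $y\in X_i$ has $\Delta(y|x_M)\le4\eps+f(x_M)/n$.
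\end{proof}

To finish the proof, draw a full profile $x$ from $\sigma$. The action $x_i$ is independent of the actions that $i$ observes, so \eqref{eq:low} applies to it. With probability at least $1-ne^{-L/8}\ge1/2$, we therefore have $\eps_i\le4V_i(x_i,x_\nei)$ for all $i$.

Since $L\ge8\ln(2n)$ and $n\ge2$, the probability that the event in Lemma~\ref{lem:tree} occurs for some agent is at most
\[
4n^22^{-L/2}\le(2n)^{2-4\ln2}<3/8.
\]
For covering $f$, the corresponding probability for Lemma~\ref{lem:cov} is at most
\[
n(n+1)e^{-L/4}\le\frac{n+1}{4n}\le3/8.
\]
Hence, with probability at least $1/8$, the profile $x$ satisfies \eqref{eq:accept}, with $\kappa=4(L+1)$ in the first case and $\kappa=16$ in the second. Such a profile is an equilibrium, which completes the proof of Theorem~\ref{thm:cap}.

\end{document}
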